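# A Square-Root Law for Interventional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many interventional samples are needed to learn the effects of all $n$ variables of a causal system and to orient its graph. Intervening on one variable at a time takes order $n$ samples, while intervening on many at once can destroy the effects being measured. We show that under overlap the right order is $\sqrt n$. One random design estimates every single-node effect to accuracy $\epsilon$ from $\tilde O(\sqrt n/\epsilon^2)$ samples, and every $k$-node effect from $\tilde O(n^{k/2}/\epsilon^2)$ samples. The graph may be unknown, dense and confounded, and the interactions are arbitrary. A lower bound for adaptive algorithms matches this rate, including a factor $\log^{3k/2}(1/\epsilon)$. For causal discovery with edges of strength $\epsilon$, a DAG that needs $\nu$ noiseless single-node experiments can be learned from $\tilde O(\sqrt\nu/\epsilon^2)$ samples in total. For causal forests we obtain the minimax rate up to a constant, and show that designs with logarithmically many target sets can need stretched-exponentially many samples.

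## 1 Introduction

Observational data usually determine a causal graph only up to an *essential graph*, whose undirected edges have to be oriented by experiment. Greenewald et al. (2019) proposed treating the observational distribution as known and counting interventional *samples*. They considered *causal forests*, in which each undirected component of the essential graph is a tree. They showed that one tree can be oriented with $O(\log(n/\delta)/\epsilon^2)$ samples, where $\epsilon$ is the edge strength and $\delta$ the error probability. The trees are handled one after another, so a forest of $\nu$ trees costs $\nu$ times as much.

In the noiseless theory the factor $\nu$ is avoidable, since one experiment on a color class of every tree orients the whole forest. With finite samples this is much less clear. An edge that is strong in the undisturbed system may be invisible after hundreds of other variables have been manipulated. The same concern arises in pooled genetic screens and in overlapping online experiments. How many causal questions can one sample answer, if nothing is assumed about how interventions interact?

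*Overlap assumption:* We assume that each variable open to intervention takes each of its values with probability at least $\alpha$, given its parents. We assume no sparsity, additivity or parametric form.

The answer is then about $\sqrt{\alpha n}$. That many randomly placed interventions are hidden by the natural fluctuations of the system, so no mechanism can react to them strongly. Conversely, some systems detect any larger number of informative interventions and switch their edges off. For a fixed alphabet we prove the following.

1. **All effects.** In any model with overlap, the effects of all $k$-node interventions on $M$ bounded outcomes can be estimated from
$$O_k\Big(\big(\sqrt{n/\alpha}\,\log^{3/2}(2/\epsilon)\big)^k\,\epsilon^{-2}\log(nM/\delta)\Big)$$
samples (Theorem 1). For small $\epsilon$, large $n$ and $\delta\le1/(nM)$, no adaptive algorithm improves on this by more than a constant factor (Theorem 2).
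2. **All DAGs.** Any DAG can be oriented with $\tilde O(\sqrt{\nu/\alpha}/\epsilon^2)$ samples. Here $\nu$ is the least number of noiseless single-node experiments that would verify it (Theorem 3).
3. **Causal forests.** The minimax number of samples is $\Theta(\min\{\nu,\sqrt{\nu/\alpha}\}\,\epsilon^{-2}\log(n/\delta))$ when $3\nu\le n\le\nu^{O(1)}$ (Theorems 4 and 5). In particular, no saving is possible in general without overlap.

### 1.1 Related Work

**Experimental Design** With noiseless experiments, $O(\log n)$ multi-node interventions identify any DAG (Eberhardt et al., 2005; Hauser & Bühlmann, 2014). Squires et al. (2020) and Choo et al. (2022) extended noiseless single-node search from trees to chordal graphs. We use the algorithm of the latter in Theorem 3.

Finite-sample methods that intervene on one node at a time pay for each node separately (Bello & Honorio, 2018). Acharya et al. (2018) use few experiments, but assume a known graph of bounded degree. Elahi et al. (2024) give a procedure that is optimal as $\delta\to0$, with an instance-dependent constant defined by an optimization problem. Xu & Zhang (2026) study fixed-confidence learning in linear models. Shyamal et al. (2025) analyze random combinations of treatments, as we do, but assume interactions of bounded order. To our knowledge, no bound sublinear in $n$ was known without structural assumptions.

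**Square-Root Laws and Extrapolation** That $\sqrt n$ random changes can hide among $n$ random symbols is the square-root law of steganography and covert communication (Filler et al., 2009; Bash et al., 2013). Our second-moment calculation is in that tradition. Sinha (2024) obtains a similar quadratic saving in quantum shadow tomography. Polynomial extrapolation in a perturbation rate is used in quantum error mitigation (Temme et al., 2017) and under network interference of bounded degree (Cortez et al., 2022). In our setting, approximate low degree follows from overlap. Our tree search follows the multiplicative-weights method of Emamjomeh-Zadeh et al. (2016) and Greenewald et al. (2019).

## 2 Problem Statement

A causal model is a Bayesian network on finitely many finite-valued variables, some of which may be hidden. The *targets* $X_1,\dots,X_n$ are the observed variables open to intervention. They take values in $[q]$.

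An intervention is a vector $A\in([q]\cup\{*\})^n$. It fixes $X_i$ to $A_i$ if $A_i\ne *$, and leaves all other mechanisms intact. Its *order* is the number of fixed targets. At each step an algorithm chooses $A$, possibly at random and using past data, and receives one sample of the observed variables under $\mathsf{do}(A)$. Its cost is the number of samples.

**Condition 1** (Overlap). *For every target $i$, value $a$ and configuration $\mathrm{pa}_i$ of its parents, including hidden parents, $\mathbb P(X_i=a\mid \mathrm{pa}_i)\ge\alpha$.*

The number $\alpha$ is known. We write $\kappa=1/(q\alpha)\ge1$.

The *design of rate $\rho$* on a set $S$ of targets fixes each $i\in S$ independently with probability $\rho$, to a uniformly random value. Let $\mathbb E_\rho$ denote expectation over both the design and the sample, so that $\mathbb E_0$ refers to the undisturbed system. The following lemma, proved in Appendix A, drives all of our upper bounds.

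**Lemma 1.** *Suppose Condition 1 holds at the nodes of $S$, and let $\sigma\ge\max\{1,\sqrt{\kappa|S|}\}$. Let $Y$ be a real function of the variables.*

*(i) If $|Y|\le1$, then for every $d\ge1$ there is a polynomial $Q$ of degree at most $d$ with $Q(0)=\mathbb E_0Y$ and*
$$|\mathbb E_\rho Y-Q(\rho)|\le2^{-d}\qquad\text{for }0\le\rho\le\min\{1,\sqrt d/(4\sigma)\}.$$

*(ii) If $\rho\le1/(2\sigma)$, then $\mathbb E_\rho[Y^2]\ge\frac12(\mathbb E_0Y)^2$.*

We consider two tasks.

In **effect estimation**, we are given $M$ functions of the observed variables with values in $[-1,1]$, called outcomes. With probability at least $1-\delta$, we must estimate $\mathbb E[Y\mid\mathsf{do}(B)]$ within $\epsilon$ simultaneously for all outcomes $Y$ and all interventions $B$ of order $k$.

In **causal discovery**, every variable is observed and is a target. The observational distribution $p$ and the essential graph are known. We must output the true DAG $G$ with probability at least $1-\delta$. For this task we use the edge-strength condition of Greenewald et al. (2019), written for a general alphabet. It says nothing about multi-node interventions.

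**Condition 2** (Edge strength). *For each edge $i\to j$ of $G$ that is undirected in the essential graph, there are values $a,b$ with $|\mathbb P(X_j=b\mid\mathsf{do}(X_i=a))-\mathbb P(X_j=b)|>\epsilon$.*

The *verification number* $\nu$ is the size of a smallest set of noiseless single-node interventions that orients $G$. For a causal forest, it is the number of trees with at least one edge.

### 2.1 Suboptimality of naïve designs

**One node at a time.** A single-node intervention informs us only about the tree containing that node. Such designs therefore need $\Omega(\nu)$ samples on a causal forest.

**A few large experiments.** The classical alternative is to choose a short list of target sets and sample repeatedly from each. This can be far worse.

**Proposition 1.** *On the causal forests of Theorem 5, suppose an algorithm has error probability at most $1/4$ and takes all its target sets from a list of $m$ sets fixed in advance. Then its expected number of samples is at least $c\,\epsilon^{-2}\,2^{c\sqrt\nu/m}$, for a universal $c>0$.*

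These forests have $n=3\nu$ nodes. Hence every design with $O(\log n)$ target sets needs $\exp(\Omega(\sqrt n/\log n))$ samples on them, even for constant $\alpha$ and $\epsilon$. The proof is in Appendix F.

## 3 Sparse random design and variants

### 3.1 Estimating all effects

To estimate the effect of $B$, we keep the samples whose random intervention happens to include $B$. The other interventions in those samples cause a bias. Lowering the rate until the bias is below $\epsilon$ would cost further powers of $1/\epsilon$. Algorithm 1 instead uses several rates and extrapolates to rate zero.

---

**Algorithm 1** Sparse Random Design

**input** Order $k$, accuracy $\epsilon$, overlap $\alpha$, sample size $N$.

1. Set $d=\lceil\log_2(8/\epsilon)\rceil$ and $x_*=1+d^{-2}$. For $l=0,\dots,d$ set
$$x_l=\cos\frac{l\pi}{d},\qquad \rho_l=\frac{\sqrt d\,(x_*-x_l)}{12\sqrt{\kappa n}},\qquad w_l=\prod_{j\ne l}\frac{x_*-x_j}{x_l-x_j}.$$
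Let $W=\sum_l|w_l|$.
2. Repeat $N$ times: draw $l$ with probability $|w_l|/W$, draw $A$ from the design of rate $\rho_l$ on all targets, and take one sample under $\mathsf{do}(A)$.

**output** For each $B$ of order $k$ and each outcome $Y$, the sample average of
$$Z=W\operatorname{sgn}(w_l)\,(q/\rho_l)^k\;\mathbf 1[A_i=B_i\text{ whenever }B_i\neq *]\;Y.$$

---

The following theorem is proved in Appendix B.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$, $d=\lceil\log_2(8/\epsilon)\rceil$ and $\Lambda=\big(12\,d^{3/2}\sqrt{qn/\alpha}\big)^k$. Under Condition 1, effect estimation of order $k$ can be solved nonadaptively with*
$$N=\Big\lceil \frac{80\,\Lambda}{\epsilon^{2}}\,\log\frac{2M(qn)^k}{\delta}\Big\rceil$$
*samples. Algorithm 1 achieves this if $d\le\kappa n$. Otherwise it suffices to sample each intervention separately.*

Neither the graph nor the observational distribution is used. For fixed accuracy, alphabet and overlap, the effect of every target on every other target is obtained from $O(\sqrt n\log n)$ samples. The effects of all pairs of targets take $O(n\log n)$ samples.

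The power $3/2$ of the logarithm comes from the extrapolation. The next theorem, proved in Appendix C, shows that it cannot be avoided.

**Theorem 2.** *For each $k\ge1$ there are $c_k,\epsilon_k>0$ with the following property. Let $q=2$, $M=1$, $\epsilon\le\epsilon_k$, $\alpha\le1/4$, $\delta\le1/4$ and $n\ge n_0(k,\epsilon,\alpha)$. Any adaptive algorithm that solves effect estimation of order $k$ under Condition 1 takes, on some model, at least*
$$c_k\Big(\sqrt{n/\alpha}\,\log^{3/2}(1/\epsilon)\Big)^k\,\frac{\log(1/\delta)}{\epsilon^2}$$
*samples in expectation. This holds even if it is given the graph and the observational distribution.*

### 3.2 Orienting general causal graphs

From here on, constants in $O(\cdot)$ may depend on $q$. Running Algorithm 1 on a set $S$ of targets simulates $|S|$ noiseless single-node experiments at a cost proportional to $\sqrt{|S|}$. In Appendix D we combine this with the search of Choo et al. (2022).

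**Theorem 3.** *Under Conditions 1 and 2, there is an adaptive algorithm, not given $\nu$, that with probability at least $1-\delta$ returns $G$ after*
$$O\Big(\sqrt{\nu/\alpha}\;\log n\;\log^{3/2}(2/\epsilon)\;\epsilon^{-2}\log(n/\delta)\Big)$$
*samples. A nonadaptive algorithm does so with $O\big(\sqrt{n/\alpha}\,\log^{3/2}(2/\epsilon)\,\epsilon^{-2}\log(n/\delta)\big)$ samples.*

### 3.3 The minimax rate for causal forests

For forests, knowledge of $p$ lets us dispense with extrapolation. A *branch* at a node $c$ of a tree is a component of the tree with $c$ removed. The node is *central* for given node weights if each branch carries at most half the total weight. Such a node always exists.

---

**Algorithm 2** Simultaneous Central Node Algorithm

**input** Essential graph, $p$, $\alpha$, $\epsilon$, $\delta$.

1. Give every node weight $1$.
2. Repeat $\lceil7\log(n/\delta)\rceil$ times:
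   - Choose a central node in each tree, and call the set of these nodes $S$.
   - From fresh samples of a random design on $S$, guess the direction of each tree edge at a node of $S$ (Lemma 3).
   - For each $c\in S$ and tree neighbor $j$, multiply the weights in the branch containing $j$ by $2$ if the guess is $j\to c$, and by $1/2$ otherwise.

**output** Each tree, oriented away from its heaviest node.

---

**Theorem 4.** *For a causal forest satisfying Conditions 1 and 2, Algorithm 2 returns $G$ with probability at least $1-\delta$ using $O\big(\min\{\nu,\sqrt{\nu/\alpha}\}\,\epsilon^{-2}\log(n/\delta)\big)$ samples.*

The proof is in Appendix E. For $\nu=1$ this is the bound of Greenewald et al. (2019).

An experimenter who knows $p$ might hope to do better by disguising a large intervention as a typical observation. The next theorem, proved in Appendix F, rules this out. Its instances have no hidden variables.

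**Theorem 5.** *Let $\nu\ge1$, $\alpha\le1/64$, $\epsilon\le1/32$ and $\delta\le1/4$. There is a distribution $p$ on $3\nu$ variables with $q=8$, faithful to a causal forest with $\nu$ trees, such that every DAG in its equivalence class satisfies Conditions 1 and 2. Any adaptive algorithm that identifies each of these DAGs with probability at least $1-\delta$ takes at least*
$$c\,\min\{\nu,\sqrt{\nu/\alpha}\}\;\epsilon^{-2}\log(\nu/\delta)$$
*samples in expectation under the uniform prior. Here $c>0$ is universal, and interventions may have any order.*

Adding isolated nodes extends this to all $n\ge3\nu$. For $\alpha\ge1/n$, it also shows that the nonadaptive bound of Theorem 3 is optimal up to the factor $\log^{3/2}(2/\epsilon)$.

## 4 Conclusion

Under overlap, simultaneous interventions reduce the sample cost of causal learning from linear to square-root order, and no design does better in general.

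Several limitations remain. The overlap parameter must be known, and it cannot be checked from observational data when there are hidden parents. The lower bounds use graphs of large in-degree. For general DAGs, logarithmic factors separate Theorems 3 and 5. We have not optimized constants or run simulations.

# Supplementary material

## A Proof of Lemma 1: Response to a sparse design

After averaging over the design, the mechanism $p_i$ of each $i\in S$ is replaced by $(1-\rho)p_i+\rho/q$. The joint law of all variables, hidden ones included, therefore has the following density with respect to the undisturbed law:
$$L(\rho)=\prod_{i\in S}(1+\rho D_i),\qquad D_i=\frac1{q\,p_i(X_i\mid\mathrm{pa}_i)}-1 .$$

Fix a topological order. Under $\mathbb E_0$, given all variables before $X_i$, the variable $D_i$ has mean $0$ and second moment
$$\sum_{a\in[q]}\frac1{q^2p_i(a\mid\mathrm{pa}_i)}-1\le\kappa .$$

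**(i)** For complex $z$, the conditional mean of $|1+zD_i|^2$ is at most $1+\kappa|z|^2$. Integrating out the factors from last to first gives $\mathbb E_0|L(z)|^2\le e^{\sigma^2|z|^2}$. Thus the polynomial $\mathbb E_0[YL(z)]=\sum_jc_jz^j$ has modulus at most $e^{\sigma^2|z|^2/2}$.

Cauchy's estimate on the circle $|z|=\sqrt j/\sigma$ gives $|c_j|\le(\sigma\sqrt{e/j})^j$. For $j>d$ and $\rho\le\sqrt d/(4\sigma)$ we get $|c_j|\rho^j\le(\sqrt e/4)^j\le2^{-j}$. Take $Q(\rho)=\sum_{j\le d}c_j\rho^j$.

**(ii)** Here $\rho\le1/2$ and $D_i\ge-1$. For $x\ge-1/2$ we have $1/(1+x)\le1-x+2x^2$. The conditional mean of $1/(1+\rho D_i)$ is therefore at most $1+2\kappa\rho^2$, and $\mathbb E_0[1/L(\rho)]\le e^{2\sigma^2\rho^2}<2$. By Cauchy–Schwarz,
$$(\mathbb E_0Y)^2\le\mathbb E_0[Y^2L(\rho)]\;\mathbb E_0[1/L(\rho)]\le2\,\mathbb E_\rho[Y^2].\qquad\square$$

## B Proof of Theorem 1: Estimating all effects

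If $d>\kappa n$, then $n\le\sqrt{\kappa nd}$, so there are at most $(qn)^k\le\Lambda$ interventions of order $k$. Sampling each separately and applying Hoeffding's inequality proves the claim. Assume from now on that $d\le\kappa n$, and put $\sigma=\sqrt{\kappa n}$. Then
$$\frac1{12\,d^{3/2}\sigma}\le\rho_l\le\frac{\sqrt d}{4\sigma}\le\frac14 .$$

**Weights.** The $w_l$ are the Lagrange weights for evaluating a polynomial at $x_*$ from its values at the $x_l$. The affine map sending $x_l$ to $\rho_l$ sends $x_*$ to $0$. Hence $\sum_lw_lQ(\rho_l)=Q(0)$ whenever $\deg Q\le d$.

The sign of $w_l$ is $(-1)^l=T_d(x_l)$, where $T_d$ is the Chebyshev polynomial. Since $x_*\le\cosh(\sqrt2/d)$,
$$W=\sum_lw_lT_d(x_l)=T_d(x_*)\le\cosh\sqrt2<3 .$$

**Bias.** Fix $B$ and $Y$. Given $l$, the intervention $A$ includes $B$ with probability $(\rho_l/q)^k$. Given that it does, the sample comes from the model under $\mathsf{do}(B)$, with the design of rate $\rho_l$ on the other $n-k$ targets. Let $\mu(\rho)$ be the mean of $Y$ in that model at rate $\rho$. Then $\mathbb EZ=\sum_lw_l\mu(\rho_l)$, and the quantity to be estimated is $\mu(0)$.

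The other targets still satisfy Condition 1, so Lemma 1(i) gives
$$|\mathbb EZ-\mu(0)|\le W2^{-d}\le\epsilon/2 .$$

**Fluctuations.** We have $(q/\rho_l)^k\le\Lambda$. Hence $|Z|\le3\Lambda$ and $\mathbb EZ^2\le9\Lambda$. By Bernstein's inequality, the sample average differs from $\mathbb EZ$ by more than $\epsilon/2$ with probability at most $2\exp(-N\epsilon^2/(80\Lambda))$. A union bound over at most $M(qn)^k$ pairs $(B,Y)$ finishes the proof. $\square$

## C Proof of Theorem 2: Lower bound for effects

We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). Let two models have mutually absolutely continuous sample laws $P^A$ and $P'^A$ under each intervention $A$. For an adaptive algorithm that stops after $N$ samples, and any event $E$ determined by its transcript,
$$\mathbb E_P\sum_{t=1}^N\mathrm{KL}(P^{A_t}\|P'^{A_t})\ \ge\ P(E)\log\frac1{P'(E)}-\log2. \tag{1}$$

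We first construct a bounded response that, after Gaussian smoothing, is visible at zero and fades quickly to the right. Let $\zeta,\zeta'$ be independent standard normal variables.

**Lemma 2.** *Let $\eta>0$ and suppose $r=\lfloor\log(1/(2\eta))/(6k)\rfloor\ge1$. There is a continuous real function $f$ with $|f(x)|\le e^{-x^2/8}$ such that $g(t)=\mathbb Ef(t+\zeta)$ satisfies $g(0)=\eta$ and*
$$t^kg(t)^2\le\Gamma:=\eta^2\big(5\sqrt k\,r^{-3/2}\big)^k\qquad\text{for all }t\ge0 .$$

*Proof.* Let
$$R(u)=\frac{1+2\sum_{j=1}^rT_j(1-2u)}{2r+1},\qquad\text{so that}\qquad R(\sin^2\phi)=\frac{\sin((2r+1)\phi)}{(2r+1)\sin\phi}.$$
Then $R(0)=1$, and $uR(u)^2\le r^{-2}$ on $[0,1]$. The Chebyshev recurrence gives $|T_j(z)|\le(2|z|+1)^j$. Hence $|R(u)|\le(3+4|u|)^r\le e^{2r(1+|u|)}$ for complex $u$.

Put $b=5\sqrt{kr}$ and define the entire function $g(z)=\eta\,e^{-z^2/4}R(z/b)^k$. For $0\le t\le b$ we have $t^kg(t)^2\le\eta^2(b/r^2)^k=\Gamma$. For $t=bu$ with $u\ge1$,
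$$t^kg(t)^2\le\eta^2b^ku^k\,e^{-12.5kru^2+4kr(1+u)}\le\eta^2b^ke^{-2kr}\le\Gamma .$$

It remains to write $g$ as a Gaussian average. Using $2kr/b\le\sqrt{kr}$ and $\sqrt{kr}\,|x|\le x^2/8+2kr$, we obtain
$$|g(x+iy)|\le\eta\exp\big(6kr-x^2/8+3y^2/8\big).$$
Define $f(x)=\mathbb Eg(x+i\zeta')$. It is real by symmetry and continuous by dominated convergence. Since $\mathbb Ee^{3\zeta'^2/8}=2$, we have $|f(x)|\le2\eta e^{6kr}e^{-x^2/8}\le e^{-x^2/8}$.

Finally, $\zeta+i\zeta'$ is rotation invariant. The mean value property gives $\mathbb Ef(t+\zeta)=\mathbb Eg(t+\zeta+i\zeta')=g(t)$. $\square$

**The models.** Apply Lemma 2 with $\eta=4^{k+1}\epsilon$. For small $\epsilon$ we have $r=\Theta_k(\log(1/\epsilon))$.

Let $U_1,\dots,U_n$ be independent hidden fair bits. The target $X_i$ equals $U_i$, flipped with probability $\alpha$, so Condition 1 holds. Write $\xi_i=X_i\oplus U_i$. The outcome $Y\in\{\pm1\}$ has all the $U_i$ and $X_i$ as parents. In model $0$ it is a fair coin. For each $k$-set $J\subseteq[n]$, model $J$ has
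$$\mathbb E[Y\mid U,X]=f(V_J)\prod_{i\in J}(\xi_i-\alpha),\qquad V_J=\frac1\tau\sum_{i\notin J}(\xi_i-\alpha),$$
where $\tau=\sqrt{(n-k)\alpha(1-\alpha)}$.

Consider an intervention with target set $S$. The $\xi_i$ are independent of each other and of $X$. They are fair bits for $i\in S$ and $\mathrm{Bern}(\alpha)$ otherwise. So $Y$ is independent of $X$.

In model $J$, the mean of $Y$ is zero unless $J\subseteq S$. In particular, all the models have the same observational distribution. If $J\subseteq S$, the mean is $(\frac12-\alpha)^kg_n(s)$. Here $s=|S|-k$, and $g_n(s)=\mathbb Ef(V_J)$ when $s$ of the summands come from fair bits.

**Large $n$.** Let $t_s=\mathbb EV_J=s(\frac12-\alpha)/\tau$. We claim that for all large $n$,
$$g_n(0)>\eta/2\qquad\text{and}\qquad t_s^k\,g_n(s)^2\le2\Gamma\ \text{ for all }s. \tag{2}$$
Take any sequence $s=s(n)$, and pass to a subsequence along which $t_s\to t\in[0,\infty]$.

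- If $t<\infty$, then $s=O(\sqrt n)$ and $\operatorname{Var}V_J\to1$. The central limit theorem gives $g_n(s)\to g(t)$.
- If $t=\infty$, Hoeffding's inequality gives $\mathbb P(V_J\le t_s/2)\le e^{-\alpha(1-\alpha)t_s^2/2}$. Hence $|g_n(s)|\le e^{-t_s^2/32}+e^{-\alpha(1-\alpha)t_s^2/2}$, and $t_s^kg_n(s)^2\to0$.

Together with Lemma 2, this proves (2).

**Information per sample.** The divergence from a fair sign to a sign of mean $\mu$ is $-\frac12\log(1-\mu^2)\le\mu^2$ for $|\mu|\le\frac12$. For $s\ge1$ we have $\binom{s+k}k\le(2s)^k$ and $s\le4\sqrt{\alpha n}\,t_s$. So for every intervention $A$ of order $s+k$,
$$\sum_J\mathrm{KL}(P_0^A\|P_J^A)\le\binom{s+k}{k}g_n(s)^2\le H:=2\Gamma\,(8\sqrt{\alpha n})^k .$$
For $s=0$ the bound holds once $n$ is so large that $H\ge1$. For orders below $k$ the sum is zero.

Let $E$ be the event that all estimates are at most $\epsilon$. Then $P_0(E)\ge1-\delta$. In model $J$, an intervention on exactly $J$ has mean outcome greater than $4^{-k}\eta/2=2\epsilon$, so $P_J(E)\le\delta$. For $\delta\le1/4$, the right side of (1) is at least $\frac14\log(1/\delta)$. Summing over $J$ gives
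$$\mathbb E_0N\ge\binom nk\frac{\log(1/\delta)}{4H}.$$
Substituting $H$, $\Gamma$ and $\binom nk\ge(n/k)^k$ proves the theorem. $\square$

## D Proof of Theorem 3: General causal graphs

Let $S$ be a set of nodes. Apply Theorem 1 with $S$ as the targets, $k=1$, accuracy $\epsilon/2$, and the $qn$ outcomes $\mathbf 1[X_j=b]$.

Consider an undirected edge $i-j$ with $i\in S$. If $j\to i$, intervening on $i$ does not change the law of $X_j$, so all estimates for this pair are within $\epsilon/2$ of the known values $p(X_j=b)$. If $i\to j$, Condition 2 implies that one of them is not. We thus orient every edge at $S$ using
$$O\big(\sqrt{|S|/\alpha}\,\log^{3/2}(2/\epsilon)\,\epsilon^{-2}\log(n/\delta)\big)$$
samples, with error probability at most $\delta/n$. Taking $S=[n]$ proves the nonadaptive bound.

For the adaptive bound we use three known facts.

1. After noiseless single-node interventions, the interventional essential graph is determined by the essential graph and the directions of the edges at the targets. Its undirected components are chordal (Hauser & Bühlmann, 2014).
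2. A chordal graph $C$ has a clique whose removal leaves components of at most $|C|/2$ nodes (Gilbert et al., 1984).
3. After any set of single-node interventions, the undirected components satisfy $\sum_C\lfloor\omega(C)/2\rfloor\le\nu$, where $\omega$ is the clique number (Choo et al., 2022).

Following Choo et al., in each round choose a clique as in fact 2 in every component with at least two nodes. Let $S$ be the union of these cliques. Orient the edges at $S$ as above and update the graph.

As long as no error occurs, component sizes at least halve in each round, so there are at most $\log_2n$ rounds. Since $\omega\le3\lfloor\omega/2\rfloor$ for $\omega\ge2$, fact 3 gives $|S|\le3\nu$ in every round. A union bound over the rounds completes the proof. $\square$

## E Proof of Theorem 4: Causal forests

**Lemma 3.** *Let $S$ contain one node of each tree. From $O(\min\{\nu,\sqrt{\nu/\alpha}\}/\epsilon^2)$ samples one can guess the direction of every tree edge at $S$, so that each guess is wrong with probability at most $1/40$.*

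*Proof.* All nodes of a tree have the same set $\Pi$ of parents outside it, and no node of $\Pi$ is a descendant of the tree (Andersson et al., 1997). The tree has no v-structure, so it is oriented away from a root. Hence, if $i\to j$ is a tree edge, the parents of $j$ are exactly $\Pi\cup\{i\}$.

Fix a tree edge $i-j$ with $i\in S$. For each value $\pi$ of $X_\Pi$ define
$$\Delta(\pi)=\max_{a,a',b}\big[p(X_j=b\mid\pi,X_i=a)-p(X_j=b\mid\pi,X_i=a')\big].$$
If $i\to j$, then for all $a,b$,
$$\big|\mathbb P(X_j=b\mid\mathsf{do}(X_i=a))-\mathbb P(X_j=b)\big|=\big|\mathbb E_0[p(b\mid X_\Pi,a)-p(b\mid X_\Pi,X_i)]\big|\le\mathbb E_0\Delta .$$
The number $\mathbb E_0\Delta$ is determined by $p$. If it is at most $\epsilon$, we answer $j\to i$, which is correct by Condition 2.

Otherwise, use the design on $S$ with rate $\rho=1/(2\sqrt{\kappa\nu})$. For each sample, let $\Delta=\Delta(X_\Pi)$, let $a,a',b$ attain the maximum, and compute
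$$Z=\Delta\,\big(\mathbf 1[A_i=a]-\mathbf 1[A_i=a']\big)\,\mathbf 1[X_j=b]-\tfrac12\Delta^2\,\mathbf 1[A_i=a].$$
Put $\mu=(\rho/q)\,\mathbb E_\rho\Delta^2$. Lemma 1(ii) gives $\mu\ge\rho\epsilon^2/(2q)$.

Since $A_i$ is independent of $X_\Pi$, the subtracted term has mean $\mu/2$. If $i\to j$, the first term has mean $\mu$, because $j\notin S$ and so the mechanism of $j$ is intact. If $j\to i$, then $A_i$ is independent of $(X_\Pi,X_j)$ and the first term has mean $0$. Thus $\mathbb EZ=\pm\mu/2$ according to the direction.

Also $|Z|\le\Delta\,\mathbf 1[A_i\in\{a,a'\}]$, so $\mathbb EZ^2\le2\mu$. By Chebyshev's inequality, the average of $N$ samples has the wrong sign with probability at most $8/(N\mu)$. This is at most $1/40$ for $N=\lceil640q/(\rho\epsilon^2)\rceil=O(\sqrt{\nu/\alpha}/\epsilon^2)$. The same samples serve all edges.

Alternatively, treat each $i\in S$ separately, using the design of rate $1$ on $\{i\}$. Then $X_\Pi$ keeps its observational law, so $\mu\ge\epsilon^2/q$. This costs $O(\nu/\epsilon^2)$ samples in all. We use the cheaper option. $\square$

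Now consider one tree with true root $r$ and weights $w$, and let $\Phi=\sum_{x\ne r}w(x)/w(r)$. In a round with central node $c$, call $x\ne r$ *separated* if no branch at $c$ contains both $x$ and $r$. By centrality, the separated nodes contribute at least half of $\Phi$. The other terms do not change in this round.

For a separated $x$, the change in $w(x)/w(r)$ depends on at most two guesses. If they are right, the ratio is multiplied by at most $1/2$. In any case it is multiplied by at most $4$. The expected factor is therefore at most $\frac12+4\cdot\frac2{40}=0.7$.

Hence each round multiplies $\mathbb E\Phi$ by at most $0.85$. The sum of $\Phi$ over all trees starts below $n$, and $0.85^7<1/e$, so its final expectation is at most $\delta$. By Markov's inequality, with probability at least $1-\delta$ every tree ends with $\Phi<1$. Its root is then its unique heaviest node. $\square$

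## F Proof of Theorem 5 and Proposition 1: Lower bounds for forests

Each variable below carries a check bit that usually agrees with a key generated upstream. The system counts disagreements and turns off its remaining undirected edges when the count is unusual. To learn about an edge, the experimenter must fix one endpoint and leave the other free. The free endpoint refreshes the key, so the experimenter cannot predict the check bits further on.

**The graph.** For $j=1,\dots,\nu$ take nodes $u_j,v_j,w_j$, and call $\{u_j,v_j\}$ *layer $j$*. For $i<j$, draw edges from each of $u_i,v_i,w_i$ to both nodes of layer $j$. Join $u_j$ and $v_j$ by an edge with direction $\theta_j\in\{\pm1\}$.

Since $w_i$ is adjacent to neither $u_i$ nor $v_i$, every edge of the first kind lies in a v-structure. The v-structures do not depend on $\theta$. So the equivalence class consists of these $2^\nu$ DAGs, and its trees are the $\nu$ edges $u_j-v_j$.

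**The distribution.** Set
$$\beta=16\alpha\le\tfrac14,\qquad\gamma=8\epsilon\le\tfrac14,\qquad h=\max\{1,\sqrt{8\beta\nu}\},\qquad L=\lceil112h\rceil .$$
Note that $\nu/L\ge c\min\{\nu,\sqrt{\nu/\alpha}\}$.

The $w_j$ are independent and uniform on eight values. Each layer node consists of a *signal* bit, a *check* bit and a *key* bit. Let $K_j$ be the XOR of all key bits in layers before $j$. The *mismatch* $\xi$ of a node in layer $j$ is its check bit XOR $K_j$. Put
$$Z_j=\sum_{i\le j}(\xi_{u_i}+\xi_{v_i}-2\beta).$$
Layer $j$ is *live* if $|Z_i|\le h$ for all $i<j$. Given all earlier nodes, the following are independent in layer $j$:

- the two key bits, which are fair;
- the two mismatches, which are $\mathrm{Bern}(\beta)$;
- the pair of signal bits, which are marginally fair and agree with probability $\frac12+\gamma$ if the layer is live, and $\frac12$ otherwise.

This defines one distribution, which factorizes according to every $\theta$. All conditional probabilities are at least $\frac14\cdot\beta\cdot\frac12=2\alpha$, so Condition 1 holds.

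By Kolmogorov's inequality, each layer is live with observational probability at least $1-2\beta\nu/h^2\ge\frac34$. Fixing the parent in a layer to a value with signal $1$ therefore raises the probability that the child has signal $1$ by at least $3\gamma/4$. One of the four values with that signal gains at least $3\gamma/16>\epsilon$. So Condition 2 holds.

**Few layers can be probed while live.** Fix $\theta$ and an intervention $A$. Call a layer *probed* if exactly one of its two nodes is fixed.

**Lemma 4.** *Under $\mathsf{do}(A)$, the $t$-th probed layer is live with probability at most $2^{-\lfloor(t-1)/L\rfloor}$.*

*Proof.* Cut the sequence of layers after each layer containing a free node, and discard any layers after the last cut. Each resulting *segment* consists of fully fixed layers followed by one layer with a free node. Call a segment probed if its last layer is.

Say that the process *survives* a segment if $|Z_i|\le h$ for all $i$ up to its end. It *enters* a segment if it survives all earlier ones. Let $\mathcal F_s$ be generated by the mismatches in segments $1,\dots,s$. Let $\Phi_s$ be the value of $Z$ at the end of segment $s$ if the process survives it, and $13h$ otherwise. Thus $-h\le\Phi_s\le13h$.

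Consider a segment $s\ge2$ with $\ell$ fixed nodes, and condition on $\mathcal F_{s-1}$ with segment $s$ entered. The last layer of segment $s-1$ contains a free node. Its key bit is fair, and is independent of $\mathcal F_{s-1}$ and of the other key bits so far. Hence the key $K$ of the first layer of segment $s$ is conditionally fair.

Every other key in the segment is $K$ XOR a constant determined by $A$. Flipping $K$ therefore flips the mismatch of every fixed node in the segment. So the number of mismatches among these nodes is $r$ or $\ell-r$ with equal probability, for some constant $r$. The one or two free nodes have $\mathrm{Bern}(\beta)$ mismatches. The increment $I$ of $Z$ over the segment thus satisfies
$$\mathbb EI=\ell(\tfrac12-\beta)\ge\ell/4,\qquad I\le\ell+2,\qquad\mathbb P\big(I\ge\ell/4-\tfrac12\big)\ge\tfrac12 .$$

- If $\ell\le10h$, then $\Phi_{s-1}+I\le13h$. Hence $\Phi_s\ge\Phi_{s-1}+I$ whether or not the process survives, and the expected increase of $\Phi$ is at least $\ell/4$.
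- If $\ell>10h$, then $I>2h$ with probability at least $\frac12$, which forces $\Phi_s=13h$. Hence $\mathbb E\Phi_s\ge6h$, and the expected increase is at least $5h$.

Once the process fails to survive, $\Phi$ is constant. So $(\Phi_s)_{s\ge1}$ is a submartingale. A probed segment has $\ell\ge1$, so the drift is at least $\frac14$ in each probed segment $s\ge2$ that is entered.

Since $\Phi$ can rise by at most $14h$, after any survived segment the conditional expected number of further probed segments entered is at most $56h$. By Markov's inequality, $L$ further probed segments are entered with conditional probability at most $\frac12$.

Let $e_t$ be the probability of entering the $t$-th probed segment. We have shown that $e_{t+L}\le e_t/2$ for $t\ge1$. The $t$-th probed layer can be live only if its segment is entered, which proves the lemma. $\square$

**Information per sample.** Let $\theta^j$ be $\theta$ with coordinate $j$ flipped, and let $\mathrm{KL}_j=\mathrm{KL}(P_\theta^A\|P_{\theta^j}^A)$. The two laws differ only in the conditional law of layer $j$, and only if that layer is probed and live. In that case, the free signal is fair under one law and has bias $\gamma$ under the other. The divergence in either direction is at most $\gamma^2/(\frac14\cdot\frac34)<6\gamma^2$. By Lemma 4,
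$$\mathrm{KL}_j\le\begin{cases}6\gamma^2\,2^{-\lfloor(t-1)/L\rfloor}&\text{if $j$ is the $t$-th probed layer},\\0&\text{if $j$ is not probed.}\end{cases}\tag{3}$$

**Faithfulness.** Faithful distributions are dense among the discrete distributions that factorize according to a given DAG (Meek, 1995). Our distribution is strictly positive. Hence the finitely many conditional probabilities, effects and divergences above are continuous near it.

Let $p$ be a faithful distribution so close to it that Conditions 1 and 2 still hold for all $\theta$, and (3) holds for all $\theta,A,j$ up to an additive $\gamma^22^{-\nu}$. For this $p$, and every $\theta$ and $A$,
$$\sum_{j=1}^\nu\mathrm{KL}_j\le6\gamma^2\cdot2L+\gamma^2\le13\gamma^2L. \tag{4}$$

**Proof of Theorem 5.** Let $\hat\theta$ be the output. Apply (1) to $\theta$, $\theta^j$ and the event $\{\hat\theta=\theta\}$, sum over $j$, and use (4):
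$$13\gamma^2L\;\mathbb E_\theta N\ \ge\ \sum_{j=1}^\nu\Big[(1-\delta)\log\frac1{P_{\theta^j}(\hat\theta=\theta)}-\log2\Big].$$

Under any true orientation, its $\nu$ neighbors are distinct wrong answers, so their total probability is at most $\delta$. The average of $P_{\theta^j}(\hat\theta=\theta)$ over $\theta$ and $j$ is therefore at most $\delta/\nu$. Averaging over $\theta$ and applying Jensen's inequality gives
$$13\gamma^2L\;\mathbb EN\ \ge\ \nu\big[(1-\delta)\log(\nu/\delta)-\log2\big]\ \ge\ \tfrac\nu4\log(\nu/\delta).$$
This is the stated bound. $\square$

**Proof of Proposition 1.** Which layers are probed depends only on the target set. Put $t=\lceil\nu/m\rceil-1$. Since $mt<\nu$, some layer $j$ is not among the first $t$ probed layers of any of the $m$ target sets. By (3), allowing for the perturbation, every permitted intervention has $\mathrm{KL}_j\le7\gamma^22^{-\lfloor t/L\rfloor}$.

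Applying (1) to $\theta$ and $\theta^j$ gives
$$\mathbb E_\theta N\ge\frac{\log4}{28\gamma^2}\,2^{\lfloor t/L\rfloor}.$$
Finally, $\lfloor t/L\rfloor\ge\nu/(mL)-2$ and $\nu/L\ge c\sqrt\nu$. $\square$
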